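\documentclass{article}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\U}{\mathcal U}
\newcommand{\se}{\mathfrak{se}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\de}{\mathsf e}
\newcommand{\dq}{\mathsf q}
\newcommand{\dr}{\mathsf r}
\newcommand{\opd}{\,\mathrm d}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Optimal low bending and low distortion encoders\\ need not be embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The low bending and low distortion loss of Braunsmann, Rajkovi\'c, Rumpf and Wirth can be used to train an encoder without a decoder.
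This presupposes that its minimizers are injective, at least for closed data manifolds and large latent spaces.
We show that this fails in every dimension $m\geq2$ and for every bending weight.
For any closed curve in $\R^{m+1}$ we construct a metric on $S^1\times S^{m-1}$ whose optimal encoder is a thin tube approximating that curve up to scale.
The same tube is the unique global minimizer, up to rigid motion, in every latent dimension $l\geq m+1$.
Optimal encoders can thus be knotted or cover their image any number of times, and they have double points for an open set of metrics.
Adding the reconstruction loss can lead to a problem without minimizers.
An asymptotic form of this failure occurs on every closed manifold of dimension at least two.
\end{abstract}

\section{Introduction}
An \emph{autoencoder} describes a data manifold $M$ by two maps, an \emph{encoder} from $M$ into a Euclidean \emph{latent space} $\R^l$ and a \emph{decoder} which is meant to invert it.
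Reconstruction alone says little about the geometry of the latent manifold, so regularizers are added, for instance ones that favor isometric maps \cite{AGL20}.

In \cite{BRRW21} a loss was introduced which penalizes both the \emph{distortion} and the \emph{bending} of the encoder on pairs of nearby points.
Its limit for vanishing sampling radius is a second order functional $\E$, which was shown there to have minimizers.
Mosco convergence for neural network encoders, with a regularized distortion penalty, is proved in \cite{BRRW24}.
A distinctive feature of this loss is that the encoder may be trained first and the decoder afterwards.
In the reported experiments the encoder comes out as an embedding, and it uses spare latent dimensions to reduce its bending.

Two reasons for non-injective encoders are known.
The latent space may be too small for the topology of $M$ \cite{BHKR21}, and training may end in a poor local minimum \cite{ZZW26}.
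In \cite{ZZW26} it is also pointed out that isometry constraints only produce immersions.
Neither reason concerns global minimizers in a large latent space, which leads to the following question.
\begin{quote}
\emph{If $M$ is closed and $l$ is large enough, is a global minimizer of $\E$ an embedding, at least for a generic metric?}
\end{quote}
For manifolds with boundary there are trivial counterexamples: a flat strip that winds twice around an annulus is laid out in the plane at zero loss.
On a closed manifold, the setting of the theory in \cite{BRRW21}, the loss is always positive.
A counterexample has to be optimal among maps into all $\R^l$, even though its double points can be removed by arbitrarily small perturbations.
We are not aware of earlier results on this question.

Our tools have classical origins.
Convexity in the Gram kernel underlies maximum variance unfolding \cite{WS06}, and our optimality criterion is a continuum version of Connelly's stress matrix criterion for frameworks \cite{Con82}.
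Moving frames were used for long elastic cylinders by Mielke \cite{Mie88}.
Making a quadratic form locally nonnegative by means of a family of solutions goes back to Legendre and Jacobi, see \cite{Cop71}.

\paragraph{Contribution.}
The answer is negative for every $m=\dim M\geq2$ and every bending weight.
\begin{itemize}
\item \emph{Every closed curve} in $\R^{m+1}$ is, up to scale and an arbitrarily small $C^1$ error, the core of a tube which is the unique optimal encoder of some metric on $S^1\times S^{m-1}$. This holds simultaneously for all $l\geq m+1$ and on all finite covers (Theorem~\ref{thm:tube}).
\item Optimal encoders can be \emph{$k$-to-one} for any $k$. For an \emph{open set of metrics} they are non-injective in every latent dimension $l\geq m+1$ (Theorem~\ref{thm:open}). For $m=2$ these metrics can be chosen almost flat.
\item The \emph{joint loss} of encoder and decoder can fail to have a minimizer. We find the rate at which the Lipschitz constant of the decoder then blows up (Proposition~\ref{prop:decoder}).
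\item \emph{Every closed manifold} carries metrics of bounded geometry for which optimal encoders asymptotically identify most points with distant ones (Theorem~\ref{thm:any}).
\end{itemize}

Section~\ref{sec:criterion} gives the optimality criterion, and Section~\ref{sec:tubes} constructs the tubes.
Section~\ref{sec:consequences} draws the consequences and adds an explicit example for a positive sampling radius.

\section{A criterion for global optimality of encoders}
\label{sec:criterion}
Let $(M,g)$ be a smooth, closed, connected Riemannian manifold of dimension $m$, and put $\theta(r)=r+r^{-1}-2$.
For $\phi\in H^2(M,\R^l)$ we consider
\begin{equation}
\E(\phi)=\fint_M\de(\phi)\opd V_g,\qquad
\de(\phi)=\fint\theta(|D\phi(v)|^2)\opd v+\lambda_1|\Hess\phi|^2+\lambda_2|\Delta_g\phi|^2 .
\end{equation}
Here $\fint\ldots\mathrm dv$ is the mean over unit tangent vectors, and $\lambda_1>0$, $\lambda_2\geq0$ are fixed throughout.
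The limit of the sampled loss in \cite{BRRW21} has the bending term $\lambda\fint|D^2\phi(v,v)|^2\opd v$, which is the case $\lambda_1=2\lambda_2=2\lambda/(m(m+2))$.
The Frobenius norm version given there is the case $\lambda_1=\lambda/2$, $\lambda_2=0$.
The two versions are identified in \cite{BRRW21} but are not equal, so we cover both.

A quadratic form and its symmetric bilinear form are denoted by the same letter, and on vector-valued maps they are summed over the components.
Constants $c,C>0$ may change from line to line and never depend on $l$.

\paragraph{Convexity in the induced metric.}
Fix a smooth immersion $\phi=(\phi_0,\ldots,\phi_m)$ into $\R^{m+1}$.
For a function $f$ and a map $\chi$ into any $\R^l$ put
\begin{align*}
\dq(f)&=\fint\theta'(|D\phi(v)|^2)\,Df(v)^2\opd v+\lambda_1|\Hess f|^2+\lambda_2(\Delta_gf)^2,\\
\dr(\chi)&=\fint\frac{(|D\chi(v)|^2-|D\phi(v)|^2)^2}{|D\chi(v)|^2\,|D\phi(v)|^4}\opd v\ \in[0,\infty].
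\end{align*}
Since $\theta(r)-\theta(r_0)-\theta'(r_0)(r-r_0)=(r-r_0)^2/(rr_0^2)$, we have pointwise
\begin{equation}\label{eq:identity}
\de(\chi)-\de(\phi)=\dr(\chi)+\dq(\chi)-\dq(\phi).
\end{equation}
In particular, the first variation of $\de$ at $\phi$ in direction $\dot\phi$ is $2\dq(\phi,\dot\phi)$.
Let
\[
Q(f)=\int_M\dq(f)\opd V_g,\qquad V=\operatorname{span}\{1,\phi_0,\ldots,\phi_m\}.
\]
The space $V$ has dimension $m+2$, because $M$ does not immerse into a hyperplane.
Borrowing a term from rigidity theory, we call $\phi$ \emph{super stable} if $Q\geq0$ on $H^2(M)$ and $Q$ vanishes exactly on $V$.

\begin{proposition}[optimality in all latent dimensions]\label{prop:optimal}
Let $\phi$ be super stable and $l\geq m+1$.
The minimizers of $\E$ in $H^2(M,\R^l)$ are exactly the compositions of $\phi$ with affine isometries $\R^{m+1}\to\R^l$.
Moreover,
\begin{equation}\label{eq:gap}
\E(\chi)-\E(\phi)\geq c\sum_{j=1}^l\dist_{H^2}(\chi_j,V)^2\qquad\text{for all }\chi\in H^2(M,\R^l).
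\end{equation}
\end{proposition}
\begin{proof}
The form $Q$ is a compact perturbation of a coercive form on $H^2(M)$, so super stability gives $Q(f)\geq c\dist_{H^2}(f,V)^2$.
Integrating \eqref{eq:identity} yields \eqref{eq:gap}.
It also shows that $\chi$ is a minimizer if and only if $\chi=P\phi+y$ for a matrix $P$ and a vector $y$, with $|PD\phi(v)|=|D\phi(v)|$ for all tangent vectors $v$.
Maximizing linear functions on $\phi(M)$ shows that every hyperplane through the origin is a tangent space of $\phi$.
Hence $P^TP$ is the identity.
\end{proof}

For $m=1$ a round circle of suitable radius is super stable by Wirtinger's inequality.
So in this case all minimizers with $l\geq2$ are embeddings, and from now on $m\geq2$.

\paragraph{Perturbation of the metric.}
We use the following observation twice.
\begin{itemize}
\item[({\bf P})] Let a bounded quadratic form $Q$ on a Hilbert space be coercive on a closed subspace $Y$ of codimension $m+2$.
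Let $Q'$ be sufficiently close to $Q$ in norm, and let $Q'(\ell,\cdot)=0$ for all $\ell$ in a space $V'$ of dimension $m+2$.
Then $Q'(f)\geq c\dist(f,V')^2$.
\end{itemize}
Indeed, $Q'$ is coercive on $Y$. Hence $Y\cap V'=\{0\}$, and the whole space is $Y\oplus V'$.

\begin{proposition}[persistence of super stability]\label{prop:persist}
Let $\phi$ be super stable for $g$.
Every smooth metric $g'$ sufficiently close to $g$ in $C^4$ has a super stable immersion $\phi'$, and $\phi'\to\phi$ in $C^4$ as $g'\to g$.
\end{proposition}
\begin{proof}
Let $\se$ be the Lie algebra of infinitesimal rigid motions of $\R^{m+1}$, viewed as affine maps with skew-symmetric linear part.
By \eqref{eq:identity}, the second order term of $\int\de$ at $\phi$ in direction $\dot\phi$ is
\begin{equation}\label{eq:second}
Q(\dot\phi)+4\int\fint\frac{(D\phi(v)\cdot D\dot\phi(v))^2}{|D\phi(v)|^6}\opd v\opd V_g .
\end{equation}
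As in the previous proof, this vanishes exactly for $\dot\phi\in\se\,\phi$.
The linearized Euler--Lagrange operator is symmetric and elliptic, with principal part a multiple of $\Delta_g^2$.
It is therefore an isomorphism between the $L^2$-orthogonal complements of $\se\,\phi$ in $C^{4,1/2}$ and in $C^{0,1/2}$.
The implicit function theorem gives a critical point $\phi'$ of the loss for $g'$ restricted to $\phi+(\se\,\phi)^\perp$.
The space $\se\,\phi'$ is complementary to this slice and the loss is invariant under rigid motions, so $\phi'$ is critical without constraint.
It is smooth by elliptic regularity.
Criticality means $Q'(\ell,\cdot)=0$ for all affine functions $\ell$ of $\phi'$, and ({\bf P}) applies.
\end{proof}

\section{Optimal encoders of long tubes}
\label{sec:tubes}
Let $e_0,\ldots,e_m$ be the standard basis of $\R^{m+1}$, and let $S$ be the unit sphere in $e_0^\perp$.
It has dimension $n=m-1$, and its gradient and Laplacian are written $\nabla$ and $\Delta$.
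We work on $Z=\R\times S$ with points $(t,\omega)$ and product metric $g^0$.
For an interval $I$ we put $Z_I=I\times S$.
The \emph{Cauchy data} of $f$ at $t$ are the functions $f(t,\cdot)$ and $f_t(t,\cdot)$ on $S$.
We abbreviate $\mu=\lambda_1+\lambda_2$ and $\sigma=\lambda_1+n\lambda_2$.

The idea is that a slight change of $g^0$ makes the optimal tube bend, like a rod with natural curvature.
We choose this change so that the tube closes up without any force or torque acting through its cross-sections.
Such a tube gains nothing from further latent dimensions.

\paragraph{The straight cylinder.}
Let $\phi^0(t,\omega)=bte_0+a\omega$.
A unit tangent vector $v$ with $t$-component $v_0$ has $|D\phi^0(v)|^2=\rho(v):=b^2v_0^2+a^2(1-v_0^2)$.
We fix $a,b>0$ such that
\begin{equation}\label{eq:ab}
\fint\theta'(\rho)\,v_0^2\opd v=0,\qquad \fint\theta'(\rho)\,(1-v_0^2)\opd v=-n\sigma .
\end{equation}
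To see that this is possible, note that $\theta'(\rho)=1-\rho^{-2}$.
For a given ratio $a/b$ the first equation thus fixes the common scale, and the left side of the second becomes
\[
\frac nm-\frac1m\,\frac{\fint\rho^{-2}(1-v_0^2)\opd v}{\fint\rho^{-2}v_0^2\opd v}.
\]
This is zero for $a=b$.
It tends to $-\infty$ as $a/b\to0$, because the probability measures proportional to $\rho^{-2}\mathrm dv$ concentrate on $\{v_0=0\}$.
So the value $-n\sigma$ is attained.

By \eqref{eq:ab}, the first term of the density $\dq^0$ belonging to $\phi^0$ is $-\sigma|\nabla f|^2$.
Bochner's formula $\int_S|\nabla^2f|^2=\int_S(\Delta f)^2-(n-1)|\nabla f|^2$ and an integration by parts in the term $2\lambda_2f_{tt}\Delta f$ give, for $I=[t_1,t_2]$,
\begin{equation}\label{eq:cyl}
\int_{Z_I}\dq^0(f)=Q^0_I(f)+N^0_{t_2}(f)-N^0_{t_1}(f),
\end{equation}
where
\[
Q^0_I(f)=\mu\int_{Z_I}f_{tt}^2+2|\nabla f_t|^2+(\Delta f)^2-n|\nabla f|^2,\qquad
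N^0_t(f)=-2\lambda_2\int_{\{t\}\times S}\nabla f\cdot\nabla f_t .
\]
The form $N^0_t$ is bounded on $H^2(Z_I)$ for $t\in I$, since the Cauchy data lie in $H^{3/2}\times H^{1/2}$.
The eigenvalues of $-\Delta$ are $0$, $n$, and numbers $\nu\geq2(n+1)$, for which $\nu^2-n\nu\geq\nu^2/2$.
Expanding in spherical harmonics and using Poincar\'e's inequality in $t$ for the degrees zero and one, we obtain
\begin{equation}\label{eq:cylgap}
Q^0_I(f)\geq c\dist_{H^2(Z_I)}(f,V^0)^2\quad\text{if }|I|=1,\qquad V^0=\operatorname{span}\{1,t,\omega_1,\ldots,\omega_m\}.
\end{equation}
Also, $Q^0_I$ vanishes on $V^0$.

\paragraph{Reformulation in a moving frame.}
For small $K:\R\to\so(m+1)$ we equip $Z$ with the metric
\[
g_K=|(e_0+K(t)\omega)\,\mathrm dt+\mathrm d\omega|^2 .
\]
Maps are described by pairs $U=(\xi,u)$, with $\xi:\R\to\se$ and $u:Z\to\R^{m+1}$, via
\begin{equation}\label{eq:frame}
\phi_U(t,\omega)=A(t)\big(a\omega+u(t,\omega)\big),\qquad A^{-1}A'=\xi^0+\xi,\qquad A(0)=\mathrm{id}.
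\end{equation}
Here $A(t)y=\zeta(t)+R(t)y$ is a rigid motion, and $\xi^0\in\se$ is the constant field $be_0$.
Thus $U=0$ gives $\phi^0$.
The map $\vartheta\mapsto\vartheta(a\omega)$ from $\se$ to $L^2(S,\R^{m+1})$ is injective.
We let $\Pi$ be the orthogonal projection onto its image and always require $\Pi u(t,\cdot)=0$.

By rigid motion invariance, the density $\de(\phi_U)\opd V_{g_K}$ is a smooth function of $\omega$ and of
\[
(\xi,\xi',u,Du,D^2u,K,K')
\]
near zero, with no explicit dependence on $t$ or $A$.
Let $\F(U,K)=0$ be its Euler--Lagrange system with respect to $U$.
This says more than that $\phi_U$ is critical, since a compactly supported change of $\xi$ may move one end of the tube relative to the other.

For integers $L\geq1$ and $j\geq0$ we use the spaces of $L$-periodic pairs
\[
X_j=H^{j+1}\times H^{j+2},\qquad Y_j=H^{j-1}\times H^{j-2}.
\]
Norms are taken over one period without normalization, and second components lie in the kernel of $\Pi$.
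Thus $Y_0$ is the dual of $X_0$.

\begin{proposition}[uniform invertibility]\label{prop:invert}
We have $\F(0,0)=0$.
The operator $\A=D_U\F(0,0):X_j\to Y_j$ has an inverse which is bounded independently of $L$.
\end{proposition}
\begin{proof}
First let $U$ be smooth and supported in the interior of $Z_W$, where $W$ is an interval with integer endpoints.
Near the ends of $W$ the map $\phi_{\tau U}$ is a rigid copy of $\phi^0$.
There $N^0_t(\phi_{\tau U})=-\lambda_2\partial_t\int_S|\nabla\phi_{\tau U}|^2=0$.
Hence \eqref{eq:identity} and \eqref{eq:cyl} give
\begin{equation}\label{eq:excess}
\int_{Z_W}\de(\phi_{\tau U})-\de(\phi^0)=Q^0_W(\phi_{\tau U})+\int_{Z_W}\dr(\phi_{\tau U})\geq0 .
\end{equation}
This shows $\F(0,0)=0$.

Let $\dot\phi=\partial_\tau\phi_{\tau U}|_{\tau=0}$.
The coefficient of $\tau^2$ in \eqref{eq:excess} is the expression \eqref{eq:second} on $Z_W$, with $Q^0_W$ and $\phi^0$ in place of $Q$ and $\phi$.
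Split $W$ into unit intervals $I$.
By \eqref{eq:cylgap}, the first term controls the squared $H^2(Z_I)$-distance of $\dot\phi$ to a map $P\phi^0+y$.
The second term then controls $P+P^T$, because every direction in $\R^{m+1}$ is tangent to the cylinder somewhere.
So $I$ contributes at least $c\dist_{H^2(Z_I)}(\dot\phi,\se\,\phi^0)^2$.

Differentiating \eqref{eq:frame} gives
\[
\dot\phi=\vartheta(t)(a\omega)+u,\qquad \xi=\vartheta'+[\xi^0,\vartheta],\qquad\text{where }\vartheta=A^{-1}\partial_\tau A|_{\tau=0}.
\]
Since $\Pi\dot\phi$ determines $\vartheta$, the pair $U$ is obtained from $\dot\phi$ by a linear map which is bounded from $H^2(Z_I)$ to $H^1(I)\times H^2(Z_I)$, uniformly in $I$.
This map vanishes on $\se\,\phi^0$.
Summing over $I$ we get
\[
\langle\A U,U\rangle\geq c\,(\|\xi\|_{H^1}^2+\|u\|_{H^2}^2).
\]
Cutting off a periodic $U$ after many periods shows that the same inequality holds on $X_0$.
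The case $j=0$ follows from the Lax--Milgram lemma.

Finally, $\A$ commutes with translations in $t$ and with the simultaneous action of $O(m)$ on $S$, $\R^{m+1}$ and $\se$.
Up to terms of order zero, the generators of these actions are vector fields which span the tangent spaces of $Z$.
Difference quotients along them give the claim for all $j$.
\end{proof}

\paragraph{The response to intrinsic curvature.}
For constant $K$ let $\U K=-\A^{-1}D_K\F(0,0)K$ be the solution of the linearized system.
By Proposition~\ref{prop:invert} it is smooth, and by uniqueness it is independent of $t$ and $L$.
We need to know that the tube does bend, however large the bending weight is.

\begin{proposition}[nondegenerate response]\label{prop:response}
The $\xi$-component of $\U K$ is $\Lambda K$ for an invertible linear map $\Lambda$ of $\so(m+1)$.
\end{proposition}
\begin{proof}
If $Ke_0=0$, then $g_K$ and $\phi_{(K,0)}$ are the pullbacks of $g^0$ and $\phi^0$ under $(t,\omega)\mapsto(t,e^{tK}\omega)$.
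Thus $\F((K,0),K)=0$ and $\U K=(K,0)$.

Now let $K=e_0k^T-ke_0^T$ with $k\perp e_0$.
The solution is linear in $k$ and equivariant under $O(m)$.
So $\xi$ is a combination of $K$ and the constant field $k$, and $u$ is a combination of $(k\cdot\omega)\omega$, $k$ and $(k\cdot\omega)e_0$.
The symmetry that reverses both $t$ and $e_0$ excludes the constant field in $\xi$.
Put $J=e_0e_1^T-e_1e_0^T$ and $x=\omega_1$.
Using $\Pi u=0$, we find that for $K=\kappa J$ the solution has the form
\[
\xi=\beta J,\qquad u=\alpha\,(x\omega-e_1/m).
\]
It remains to show that $\beta\neq0$ when $\kappa=1$.
For this we expand the energy per unit length of the above ansatz to second order in $(\alpha,\beta,\kappa)$.

The metric is $w^2\mathrm dt^2+|\mathrm d\omega|^2$ with $w=1+\kappa x$.
Its Ricci curvature is $n\kappa x/w$ in the $t$-direction and $n-1+\kappa x/w$ along $S$.
Put $p=a\omega+u$ and $\eta=a\beta-b\kappa$.
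Then
\[
R^{-1}\partial_t\phi_U=wy\,e_0,\qquad y=\frac{b+\beta p_1}{w}=b+\eta x+\ldots,\qquad R^{-1}\Delta_g\phi_U=\Delta p+h,
\]
where the dots denote terms of second order and
\begin{gather*}
wh=\kappa\big[(a+\alpha x)(e_1-x\omega)+\alpha(1-x^2)\omega\big]-\beta y\,e_1,\\
\Delta p=-na\omega+2\alpha(e_1-mx\omega),\qquad |\nabla p|^2=n(a+\alpha x)^2+\alpha^2(1-x^2).
\end{gather*}
We expand $\theta$ around $\rho(v)$ in an orthonormal frame of $g_K$.
By \eqref{eq:ab} the linear term is $-\sigma|\nabla p|^2$ plus a constant.
Since $\fint_Sx^2=1/m$, the remainder contributes to $m\fint_S\de(\phi_U)w$ the amount
\[
4\fint\frac{(b\eta v_0^2+a\alpha(1-v_0^2))^2}{\rho(v)^3}\opd v=:P_{11}\eta^2+2P_{12}\eta\alpha+P_{22}\alpha^2
\]
up to third order.
All $P_{ij}$ are positive, and $P_{12}^2\leq P_{11}P_{22}$.

To the Hessian term we apply Bochner's formula.
Its divergence term involves a vector field independent of $t$ and so integrates to zero over a cross-section.
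The bending terms and the linear term together become
\[
m\fint_S\mu w\big(|\Delta p+h|^2-n|\nabla p|^2\big)-\lambda_1\kappa x\big(ny^2+|\nabla p|^2\big).
\]
Up to third order we have
\begin{align*}
m\fint_Sw\big(|\Delta p|^2-n|\nabla p|^2\big)&=2n(n+2)\alpha^2+2n^2a\alpha\kappa,\\
m\fint_S2wh\cdot\Delta p&=2na\beta\eta+(4n-2n^2)a\alpha\kappa,\\
m\fint_Sw|h|^2&=na^2\kappa^2-2nab\beta\kappa+mb^2\beta^2,\\
m\fint_S\kappa x\big(ny^2+|\nabla p|^2\big)&=2n\kappa(b\eta+a\alpha).
\end{align*}
The coefficients $(\alpha,\beta)$ of $\U J$ form a critical point of the resulting quadratic polynomial with $\kappa=1$.
If $\beta=0$, then $\eta=-b$, and differentiation in $\beta$ and in $\alpha$ gives
\begin{align*}
2a(P_{12}\alpha-P_{11}b)&=(4\mu+2\lambda_1)nab,\\
2(P_{12}b-P_{22}\alpha)&=4\mu n(n+2)\alpha+(4\mu-2\lambda_1)na .
\end{align*}
The first equation implies $P_{12}\alpha>P_{11}b$, so $\alpha>0$.
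The second then implies $P_{12}b>P_{22}\alpha$.
Together they give $P_{12}^2>P_{11}P_{22}$, a contradiction.
\end{proof}

\paragraph{Stability on each unit segment.}
The constant in \eqref{eq:gap} degenerates as a tube gets longer, so we cannot apply ({\bf P}) to the whole tube.
Instead we extend the splitting \eqref{eq:cyl} to all small solutions and apply ({\bf P}) segment by segment.

\begin{proposition}[local stability]\label{prop:local}
Let $\F(U,K)=0$ with $U$ and $K$ sufficiently small in $C^5$, uniformly on $\R$.
Let $\dq$ and $V$ belong to $\phi=\phi_U$ and $g=g_K$.
There are quadratic forms $N_t$ in the Cauchy data at $t$ such that, for each interval $I=[t_1,t_2]$ of positive integer length, the form
\[
Q_I(f)=\int_{Z_I}\dq(f)\opd V_g-N_{t_2}(f)+N_{t_1}(f)
\]
vanishes on $V$ and satisfies $Q_I(f)\geq c_{|I|}\dist_{H^2(Z_I)}(f,V)^2$.
Moreover, $|N_t(f)|\leq C\|Df\|^2_{H^1(Z_I)}$ for $t\in I$ and $|I|=1$.
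If $\phi$ and $g$ are $L$-periodic, so is $N_t$.
\end{proposition}
\begin{proof}
Any compactly supported variation $\dot\phi$ can be written as $R^{-1}\dot\phi=\vartheta(t)(a\omega+u)+\dot u$ with $\vartheta(t)\in\se$ and $\Pi\dot u=0$, because $u$ is small.
It is induced by the variation $Ae^{\tau\vartheta}$, $u+\tau\dot u$.
Hence $\int_Z\dq(\ell,f)\opd V_g=0$ for all $\ell\in V$ and all compactly supported $f$.
For $f$ vanishing near $t=-\infty$, integration by parts now shows that
\[
B_t(\ell,f)=\int_{(-\infty,t)\times S}\dq(\ell,f)\opd V_g
\]
is the $L^2(S)$-pairing of the Cauchy data of $f$ at $t$ with local expressions in $\ell$, $\phi$ and $g$.
This pairing defines $B_t(\ell,f)$ for every $f$, and
\begin{equation}\label{eq:green}
\int_{Z_I}\dq(\ell,f)\opd V_g=B_{t_2}(\ell,f)-B_{t_1}(\ell,f).
\end{equation}

We claim that $B_t$ is symmetric on $V\times V$.
Let $\Theta\in\se$, and let $H:\R\to\R$ be smooth, equal to zero near $-\infty$ and to one on $[t-1,\infty)$.
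Replacing $A$ by $e^{\tau H\Theta}A$ changes $U$ only on a compact set.
So $\F=0$ gives $\sum_jB_t(\phi_j,(\Theta\phi)_j)=0$.
Translations $\Theta$ yield $B_t(\phi_j,1)=0=B_t(1,\phi_j)$, and rotations yield $B_t(\phi_i,\phi_j)=B_t(\phi_j,\phi_i)$.
This proves the claim. It expresses the absence of force and torque.

Near any given $t$, a shift in $t$ and the rigid motion $A(t)^{-1}$ make $(\phi,g)$ close to $(\phi^0,g^0)$ in $C^4$.
The rigid motion affects neither $\dq$ nor $V$.
Elements of $V^0$ are determined by their Cauchy data, so the same holds for $V$, with uniform bounds.
Let $\pi_tf\in V$ be the least squares fit to the Cauchy data of $f$ at $t$.
Put
\[
\tilde B_t=B_t-N_t^0,\qquad N_t(f)=N^0_t(f)+\tilde B_t(\pi_tf,\,2f-\pi_tf).
\]
For $\ell\in V$ we have $\pi_t\ell=\ell$, and the symmetry of $\tilde B_t$ on $V\times V$ gives
\[
N_t(\ell,f)=N^0_t(\ell,f)+\tfrac12\tilde B_t(\ell,2f-\pi_tf)+\tfrac12\tilde B_t(\pi_tf,\ell)=B_t(\ell,f).
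\]
By \eqref{eq:green}, therefore, $Q_I(\ell,\cdot)=0$.
Also $N_t(1,\cdot)=0$, so the trace theorem and Poincar\'e's inequality give the bound on $N_t$.

For the straight cylinder $\tilde B_t=0$, by \eqref{eq:cyl} and $Q^0_I(\ell,\cdot)=0$.
Hence $N_t-N^0_t$ is small as a form on the Cauchy data in $L^2$.
For $|I|=1$ the form $Q_I$ is thus close in norm to $Q^0_I$, and \eqref{eq:cylgap} and ({\bf P}) give the lower bound.
For a longer interval, $Q_I$ is the sum of the forms of its unit intervals.
The best approximations of $f$ from $V$ on two adjacent intervals differ by at most $CQ_I(f)^{1/2}$, as one sees from the Cauchy data at the common endpoint.
This gives the general lower bound.
Periodicity is clear from the definition of $N_t$.
\end{proof}

\paragraph{Closing the tube.}
We now steer the tube along a prescribed curve.
For integers $k,L\geq1$ put $M_k=(\R/kL\Z)\times S$.

\begin{theorem}[optimal encoders along any closed curve]\label{thm:tube}
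Let $\Gamma:\R/\Z\to\R^{m+1}$ be a smooth immersed curve, scaled and parametrized to have speed $b$.
For every sufficiently large integer $L$ there are a smooth metric $g$ on $Z$ and a smooth immersion
\[
\phi(t,\omega)=\zeta(t)+R(t)\big(a\omega+u(t,\omega)\big),\qquad R(t)\in SO(m+1),
\]
both $L$-periodic in $t$, with the following properties.
\begin{itemize}
\item[(i)] We have $g-g^0=O(1/L)$ in every $C^j$ and $u=O(1/L)$ in $C^1$.
Uniformly in $t$, $R'=O(1/L)$ and $\zeta'=bRe_0+O(1/L)$.
The curve $s\mapsto\zeta(Ls)/L$ is within $O(1/L)$ of $\Gamma$ in $C^1$.
\item[(ii)] For every $k\geq1$ the map $\phi$ is super stable on $(M_k,g)$.
It is thus the unique minimizer of $\E$ up to rigid motion in every latent dimension $l\geq m+1$.
\item[(iii)] If $\Gamma$ is embedded, then $\phi$ is an embedding of $M_1$.
\end{itemize}
\end{theorem}
\begin{proof}
The normal bundle of $\Gamma$ is orientable and hence trivial.
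So there is a smooth periodic frame $F:\R/\Z\to SO(m+1)$ with $\Gamma'=bFe_0$.
We may assume $\Gamma(0)=0$ and $F(0)=\mathrm{id}$, and we put $\Omega_0=F^{-1}F'$.
For a smooth $1$-periodic $\Omega$ with values in $\so(m+1)$ define
\[
F_\Omega'=F_\Omega\Omega,\quad F_\Omega(0)=\mathrm{id},\qquad \Gamma_\Omega(s)=b\int_0^sF_\Omega e_0,\qquad
\mathrm{End}(\Omega)=(F_\Omega(1),\Gamma_\Omega(1)).
\]
The differential of $\mathrm{End}$ at $\Omega_0$ is onto.
Indeed, replace $F$ on $[0,1]$ by $e^{\tau\vartheta}F$, where $\vartheta:[0,1]\to\so(m+1)$ vanishes near $0$ and is constant near $1$.
The resulting variation of $\mathrm{End}$ is $(\vartheta(1),\int_0^1\vartheta\Gamma')$.
Its first entry is arbitrary.
For $\vartheta(1)=0$ its second entry ranges over the sum of the hyperplanes $\Gamma'(s)^\perp$, which is $\R^{m+1}$ because $\Gamma$ is not a straight line.
We fix a finite-dimensional space $\mathcal Z$ of smooth periodic variations of $\Omega_0$ on which the differential is bijective.

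For $z\in\mathcal Z$ with $|z|\leq1$ put $\Omega=\Omega_0+z$ and, using Proposition~\ref{prop:response},
\[
K(t)=L^{-1}\Lambda^{-1}\Omega(t/L),\qquad \bar U(t)=\U K(t).
\]
Fix $j>m/2+5$.
Then $\|\bar U\|_{X_j}+\|K\|_{H^{j+1}}=O(L^{-1/2})$.
The residual $\F(\bar U,K)$ is a smooth function of $\omega$, $K(t)$ and finitely many derivatives of $K$.
By the definition of $\U$, its linear part contains only derivatives of $K$.
So the residual and its derivatives are $O(L^{-2})$ pointwise, and its $Y_j$-norm is $O(L^{-3/2})$.
The product and composition estimates in $H^j$ hold with constants independent of $L\geq1$.
They give
\[
\|D_U\F(U,K)-\A\|_{X_j\to Y_j}\leq C(\|U\|_{X_j}+\|K\|_{H^{j+1}})
\]
for small $U$ and $K$.
By Proposition~\ref{prop:invert}, for large $L$ the map $U\mapsto U-\A^{-1}\F(U,K)$ is a contraction of a ball of radius $CL^{-3/2}$ around $\bar U$.
Its fixed point $U=(\xi,u)$ solves $\F(U,K)=0$, depends continuously on $z$, and is $O(1/L)$ in $C^5$.

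The difference $\xi(t)-L^{-1}\Omega(t/L)$ is $O(L^{-3/2})$ in $L^\infty$ and in $L^2(0,L)$, hence $O(1/L)$ in $L^1(0,L)$.
Integrating \eqref{eq:frame} we get, uniformly in $z$ and $s\in[0,1]$,
\[
R(Ls)=F_\Omega(s)+O(1/L),\qquad \zeta'(Ls)=\Gamma_\Omega'(s)+O(1/L).
\]
The continuous map $z\mapsto(R(L),\zeta(L)/L)$ is thus within $O(1/L)$ of $z\mapsto\mathrm{End}(\Omega_0+z)$.
The latter is a local diffeomorphism at $z=0$, where it takes the value $(\mathrm{id},0)$.
By Brouwer's fixed point theorem there is $z=O(1/L)$ with $A(L)=\mathrm{id}$.
For this $z$, the map $\phi=\phi_U$ and the metric $g=g_K$ are $L$-periodic and satisfy (i).
The map $\phi$ is a critical point of the loss, as shown in the proof of Proposition~\ref{prop:local}, so it is smooth by elliptic regularity.

On $M_k$ the boundary terms in $Q_{[0,kL]}$ cancel, so this form equals $Q$.
Propositions~\ref{prop:local} and~\ref{prop:optimal} give (ii).

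For (iii), suppose $\phi(t,\omega)=\phi(t',\omega')$. Then $|\zeta(t)-\zeta(t')|\leq3a$.
The curves $\zeta(L\,\cdot)/L$ converge in $C^1$ to an embedding, so they are uniformly bi-Lipschitz.
Hence $t$ and $t'$ are within a distance $C$ modulo $L$, with $C$ independent of $L$.
On a segment of that length $\phi$ is within $O(1/L)$ of a rigid copy of $\phi^0$ in $C^1$, and is therefore injective for large $L$.
\end{proof}

Apart from solving \eqref{eq:ab}, we only used that $\theta$ is smooth with $\theta''>0$, and $\dr$ may be taken to be its Taylor remainder.
If $\theta'(1)=0$, the implicit function theorem solves \eqref{eq:ab} for small $\sigma$.
So for small bending weights the theorem also holds for the regularized penalty of \cite{BRRW24}.

\section{Consequences for autoencoders}
\label{sec:consequences}
For $m=2$, Theorem~\ref{thm:tube} shows that the optimal latent manifold of an almost flat torus can be a tube around any given knot.
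It then spans only three dimensions of the latent space, however many are available.
In the next three results $\Gamma$ is a circle, and $L\geq2$, $g$ and $\phi$ are fixed as in the theorem.
For $x=(t,\omega)$ we write $x^+=(t+L,\omega)$.

\paragraph{Double points that survive perturbation.}
The exact symmetry of a covering disappears when the metric is perturbed, but the double points do not.

\begin{theorem}[robust failure of injectivity]\label{thm:open}
For every $k\geq2$ there is a smooth metric on $S^1\times S^{m-1}$ such that, for all $l\geq m+1$, every minimizer of $\E$ is a $k$-fold covering of its image.
Moreover, there is a nonempty $C^4$-open set of smooth metrics for which no minimizer with $l\geq m+1$ is injective.
\end{theorem}
\begin{proof}
The first claim is Theorem~\ref{thm:tube}(ii) and (iii) for $(M_k,g)$.

Let $g'$ be close to $g$ on $M_2$.
By Propositions~\ref{prop:optimal} and~\ref{prop:persist}, all minimizers for $g'$ are rigid copies of one immersion $\phi':M_2\to\R^{m+1}$ which is close to $\phi$ in $C^1$.
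The hypersurface $\Sigma=\phi(M_1)$ has a tubular neighborhood $\Sigma\times(-\delta,\delta)$, in which we write $\phi'=(\varpi,h)$.
The map $\varpi$ is a local diffeomorphism homotopic to the double covering $\phi$, so it is itself a double covering.
Let $\iota$ be its deck involution.
The continuous function $h-h\circ\iota$ changes sign under $\iota$, and $M_2$ is connected.
It therefore vanishes at some $x$, and $\phi'(x)=\phi'(\iota x)$ with $\iota x\neq x$.
\end{proof}

\paragraph{Joint training with a decoder.}
Let $M=M_2$ be smoothly embedded in a data space $\R^d$.
For an encoder $\chi$ and a Lipschitz decoder $\psi:\R^l\to\R^d$, the reconstruction loss is
\[
\mathcal R(\chi,\psi)=\fint_M|\psi(\chi(x))-x|^2\opd V_g(x).
\]
The second training strategy of \cite{BRRW21} corresponds to minimizing $\E+\kappa\mathcal R$ with a weight $\kappa>0$.

\begin{proposition}[blow-up of the decoder]\label{prop:decoder}
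On $(M_2,g)$, all encoders and decoders with $l\geq m+1$ satisfy
\begin{equation}\label{eq:tradeoff}
\mathcal R(\chi,\psi)+\operatorname{Lip}(\psi)^2\,\big(\E(\chi)-\min\E\big)\geq c .
\end{equation}
For $l\geq m+3$ and $0<\delta\leq1$ there are pairs with $\mathcal R=0$, $\E-\min\E\leq C\delta^2$ and $\operatorname{Lip}(\psi)\leq C/\delta$.
In particular, the infimum of $\E+\kappa\mathcal R$ is then not attained.
\end{proposition}
\begin{proof}
Functions in $V$ agree at $x$ and $x^+$, so \eqref{eq:gap} gives $\fint|\chi(x)-\chi(x^+)|^2\leq C(\E(\chi)-\min\E)$.
Squaring and integrating the inequality
\[
c\leq|x-x^+|\leq|x-\psi(\chi(x))|+\operatorname{Lip}(\psi)\,|\chi(x)-\chi(x^+)|+|\psi(\chi(x^+))-x^+|
\]
proves \eqref{eq:tradeoff}.

The map $\chi_\delta=(\phi,\delta\cos(\pi t/L),\delta\sin(\pi t/L))$ is an embedding of $M_2$ with $\E(\chi_\delta)=\E(\phi)+O(\delta^2)$.
It satisfies $|\chi_\delta(x)-\chi_\delta(y)|\geq\delta|\chi_1(x)-\chi_1(y)|\geq c\delta|x-y|$.
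Its inverse extends to the required decoder by Kirszbraun's theorem.
So the infimum of the joint loss is $\min\E$, and \eqref{eq:tradeoff} shows that it is not attained.
\end{proof}

\paragraph{Data manifolds of arbitrary topology.}
Since Proposition~\ref{prop:local} is local, it also applies to a tube attached to another manifold.

\begin{theorem}[asymptotic failure on every manifold]\label{thm:any}
Let $M$ be any closed connected manifold of dimension $m\geq2$.
For large $k$ it carries metrics $g_k$ with volume of order $k$, with curvature bounded and injectivity radius bounded below uniformly in $k$, and with the following property.
There are a set $G_k\subset M$ whose complement has bounded volume and an injective local isometry $x\mapsto x^+$ from $G_k$ into $M$, with $d_M(x,x^+)\geq1$, such that
\[
\fint_{G_k}|\chi(x)-\chi(x^+)|^2\opd V_{g_k}\leq C\Big(\frac1k+\E(\chi)-\inf\E\Big)
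\]
for all $l\geq2m$ and $\chi\in H^2(M,\R^l)$.
The constant $C$ is independent of $k$ and $l$.
\end{theorem}
\begin{proof}
Cut $M$ along the boundary of a small ball and insert the tube $T=Z_{[0,kL]}$.
This does not change the diffeomorphism type.
Extend $g$ to a smooth metric on the two remaining pieces.
Extend $\phi$ to a smooth immersion of $M$ into $\R^{2m}$, which is possible by Whitney's general position argument \cite{Hir76}.
By periodicity, both extensions can be chosen independently of $k$.
This gives the geometric bounds and
\begin{equation}\label{eq:upper}
\inf_\chi\int_M\de(\chi)\leq\int_T\de(\phi)+C .
\end{equation}
Let $G_k=Z_{[0,(k-1)L]}$.
Every cross-section separates $M$, so $d_M(x,x^+)\geq L/2\geq1$.

Let $\chi$ have finite loss.
For the unit intervals $I_i=[i,i+1]\subset[0,kL]$ put
\[
E_i=\int_{Z_{I_i}}\de(\chi),\qquad D_i=Q_{I_i}(\chi)+\int_{Z_{I_i}}\dr(\chi),\qquad \nu_i=N_i(\chi)-N_i(\phi).
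\]
Both $E_i$ and $D_i$ are nonnegative, and \eqref{eq:identity} reads
\begin{equation}\label{eq:segment}
E_i=\int_{Z_{I_i}}\de(\phi)+D_i+\nu_{i+1}-\nu_i .
\end{equation}
The norm $\|D\chi\|^2_{H^1(Z_{I_i})}$ is at most $C(1+E_i)$.
It is also at most $C(1+D_i)$, because $\dr(\chi)\geq c|D\chi|^2-C$ and $Q_{I_i}$ controls the distance of each component to the finite-dimensional space $V$.
The same two bounds hold for $|\nu_i|+|\nu_{i+1}|$ by Proposition~\ref{prop:local}.
Thus \eqref{eq:segment} shows that $1+E_i$ and $1+D_i$ are comparable.

Let $D=\sum_iD_i$, and let $j$ be an integer with $2j\leq kL$.
Choose $i_-$ among the first $j$ indices and $i_+$ among the last $j$ indices such that $D_{i_\pm}\leq D/j$.
Sum \eqref{eq:segment} over $i_-\leq i<i_+$, and use $E_i\geq cD_i-1$ for the at most $2j$ other indices.
This gives
\[
\int_M\de(\chi)-\int_T\de(\phi)\geq cD-Cj-CD/j .
\]
We fix $j$, independently of $k$, so large that the last term is absorbed.
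With \eqref{eq:upper} we obtain
\[
D\leq C+Ck\,(\E(\chi)-\inf\E).
\]
Finally, apply Proposition~\ref{prop:local} to the intervals $[iL,(i+2)L]$ for $0\leq i\leq k-2$.
Since the elements of $V$ are $L$-periodic, summation gives $\int_{G_k}|\chi(x)-\chi(x^+)|^2\leq CD$.
Dividing by the volume of $G_k$ completes the proof.
\end{proof}

Thus a decoder which inverts an optimal encoder of $(M,g_k)$ has Lipschitz constant at least $c\sqrt k$ with respect to $d_M$.
We do not know whether exact double points occur on every manifold, for instance on $S^2$.

\paragraph{Positive sampling radius.}
For dense sampling at a fixed radius $\epsilon>0$, the loss of \cite{BRRW21} on a flat torus is
\[
\E^\epsilon(\chi)=\fint_M\fint_{|h|<\epsilon}\theta\Big(\frac{|\chi(x+h)-\chi(x)|^2}{|h|^2}\Big)
+16\lambda\,\frac{|\chi(x)-2\chi(x+h/2)+\chi(x+h)|^2}{|h|^4}\opd h\opd x .
\]
We have not extended Theorem~\ref{thm:tube} to positive radius.
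In higher dimensions, however, there is an explicit example.
It uses the lattice $\mathsf D_m$ of integer vectors with even coordinate sum.
It is classical that for $m\geq5$ the shortest vectors of its dual $\mathsf D_m^*=\Z^m\cup(\Z+\frac12)^m$ generate only $\Z^m$ \cite{CS99}.

\begin{proposition}[a flat example for the nonlocal loss]
Let $m\geq5$, $\lambda>0$ and $M=\R^m/2\pi\mathsf D_m$.
For all sufficiently small $\epsilon$ and all $l\geq2m$, the loss $\E^\epsilon$ has minimizers in $L^2(M,\R^l)$.
Each of them is invariant under the fixed point free translation $x\mapsto x+2\pi e_1$.
\end{proposition}
\begin{proof}
Let $\phi(x)=r(e^{\mathrm ix_1},\ldots,e^{\mathrm ix_m})\in\R^{2m}$ and $\varrho(h)=4|h|^{-2}\sum_j\sin^2(h_j/2)$.
As in \eqref{eq:identity}, convexity of $\theta$ gives $\E^\epsilon(\chi)-\E^\epsilon(\phi)\geq Q^\epsilon(\chi)-Q^\epsilon(\phi)$.
Here $Q^\epsilon$ is the translation invariant form whose symbol at $k\in\mathsf D_m^*$ is
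\[
\hat Q^\epsilon(k)=\fint_{|h|<\epsilon}\big(1-r^{-4}\varrho(h)^{-2}\big)\frac{4\sin^2(k\cdot h/2)}{|h|^2}+256\lambda\,\frac{\sin^4(k\cdot h/4)}{|h|^4}\opd h .
\]
The equation $\hat Q^\epsilon(e_1)=0$ is linear in $r^{-4}$ and determines $r>0$.
By symmetry, $\hat Q^\epsilon$ then vanishes at all $\pm e_j$.
As $\epsilon\to0$ we have $r^{-4}\to1+3\lambda/(m+2)$ and
\[
\hat Q^\epsilon(k)\to\frac{3\lambda}{m(m+2)}|k|^2(|k|^2-1).
\]
This limit is positive for $k\notin\{0,\pm e_1,\ldots,\pm e_m\}$, because half-integer vectors have $|k|^2\geq m/4>1$.
With $\tau=\min(|k|,1/\epsilon)$ we also have $\hat Q^\epsilon(k)\geq c\tau^4-C\tau^2$, uniformly in $k$ and in small $\epsilon$.
This gives positivity outside a fixed finite set of $k$, and the limit handles that set.

So for small $\epsilon$ the form $Q^\epsilon$ is nonnegative and vanishes exactly on the affine functions of $\phi$.
Hence $\phi$ is a minimizer, and every minimizer is an affine function of $\phi$.
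\end{proof}

\end{document}
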